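# Stratified ABCDP: Approximate Bayesian Computation with Pure Differential Privacy at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABCDP algorithm of Park, Vinaroz and Jitkrittum makes rejection ABC differentially private, using noise that grows linearly with the number of accepted samples. We give a polynomial-time algorithm with the same pure $\epsilon$-DP guarantee and polynomially smaller error. It applies to the maximum mean discrepancy with any bounded kernel, in any dimension. The algorithm sorts accepted samples into strata by their distance from the threshold and releases a weighted subsample of each stratum. If the accepted distances do not pile up at the threshold, posterior expectations have error $\tilde O(1/(\epsilon N))$ for $N$ observations. Under the same condition, the worst-case error of ABCDP is at least of order $(\epsilon N)^{-1/3}$. That of any method relying only on the sensitivity of the distances is at least of order $(\epsilon N)^{-1/2}$. A lower bound shows that our guarantee is minimax optimal up to logarithmic factors.

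## 1 Introduction

Approximate Bayesian computation (ABC) is used when a model can be simulated but its likelihood cannot be evaluated. Rejection ABC draws parameters from the prior and simulates a dataset for each. It keeps the parameters whose datasets lie within a threshold $r=\epsilon_{abc}$ of the observations. Every such decision depends on the observations, so publishing the kept parameters can leak private information.

Park, Vinaroz and Jitkrittum [1] addressed this with ABCDP, which runs the comparisons through the sparse vector technique (SVT). Their accuracy theorem bounds the error of a posterior expectation by the expected number of decisions that the noise flips. If the distance has sensitivity $\Delta$, releasing $c$ samples takes noise of scale $c\Delta/\epsilon$. Asking for more samples therefore makes each one worse.

Most of this loss is avoidable. Samples far inside the threshold can be identified under heavy noise, so many of them can be released cheaply. Samples close to the threshold are expensive, but they usually carry little posterior mass, so a few weighted representatives suffice.

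Write $n=\epsilon r/\Delta$. For the maximum mean discrepancy (MMD) with a fixed threshold, $n$ is proportional to $\epsilon N$. Our contributions are as follows.

1. We give a pure $\epsilon$-DP algorithm that releases weights on all $T$ simulated parameters and needs no cap $c$ (Theorem 4.2).
2. We bound its error on every input (Theorem 4.4). As a consequence, the bound of [1] holds, up to a constant factor, with the noise scale $c\Delta/\epsilon$ replaced by $\tilde O(\sqrt{c'}\Delta/\epsilon)$, where $c'$ is the number of samples ABC accepts. Under a margin condition the error is $\tilde O(1/n)$, however large $c'$ is.
3. We prove a minimax lower bound that matches up to logarithmic factors, for arbitrary profiles of margins near the threshold (Theorem 4.7).
4. We show that ABCDP cannot beat $n^{-1/3}$. Neither sensitivity-only methods nor analyses that count flips can beat $n^{-1/2}$ (Section 4.4).

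The notation $\tilde O$ hides logarithms of $n$, $T$ and the failure probability. It hides no dependence on dimension.

## 2 Background

### 2.1 Approximate Bayesian Computation

Let $Y^*$ be a dataset of $N$ observations, and let $(\theta_t,Y_t)_{t=1}^T$ be parameters with their pseudo datasets. For a distance $\rho$ and a threshold $r>0$, put
$$\rho_t=\rho(Y^*,Y_t),\qquad \tau_t=\mathbf 1[\rho_t\le r],\qquad c'=\sum_t\tau_t .$$
When $c'\ge1$, rejection ABC returns the weights $w_t=\tau_t/c'$. We call $\gamma_t=|\rho_t-r|$ the *margin* of pair $t$, and write
$$g=\min_t\gamma_t,\qquad M(\gamma)=\#\{t:\tau_t=1,\ \gamma_t\le\gamma\}.$$

**Maximum Mean Discrepancy.** Let $k$ be a positive definite kernel bounded by $B_k$, with feature map $\phi$. The empirical MMD is $\|\mu(Y^*)-\mu(Y)\|$, where $\mu(Y)$ is the average of $\phi$ over $Y$. Replacing one observation moves $\mu(Y^*)$ by at most $\Delta=2\sqrt{B_k}/N$.

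### 2.2 Differential Privacy

Two datasets are neighbours if they differ by the replacement of one record. An algorithm is $\epsilon$-DP if passing to a neighbour changes the probability of any output event by a factor of at most $e^\epsilon$. We use four standard facts [2]:

- Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a statistic of sensitivity $\Delta$ is $\epsilon$-DP.
- Privacy parameters add under adaptive composition.
- Post-processing preserves privacy.
- Replacing $k$ records changes probabilities by a factor of at most $e^{k\epsilon}$.

### 2.3 ABCDP and its error bound

ABCDP accepts pair $t$ if $\rho_t+\mathrm{Lap}(2b)\le r+\mathrm{Lap}(b)$, and stops after $c$ acceptances. It is $\epsilon$-DP with $b=(c+1)\Delta/\epsilon$ if the threshold noise is drawn once. If that noise is redrawn after each acceptance, it uses $b=2c\Delta/\epsilon$.

For released weights $\hat w$ and a vector-valued function $f$, define
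$$\mathrm{err}(f)=\Big\|\sum_t(\hat w_t-w_t)f(\theta_t)\Big\|_2,\qquad K=\max_t\|f(\theta_t)\|_2 .$$
Theorem 4.3 of [1] compares ABCDP with ABC over all $T$ pairs, using MMD and uniform weights on the accepted samples. Its main statement is
$$\mathbb E\,\mathrm{err}(f)\le\frac{2K}{c'}\sum_{t=1}^TG_b(\gamma_t),\qquad G_b(\gamma)=\tfrac16\big(4e^{-\gamma/(2b)}-e^{-\gamma/b}\big).\tag{1}$$
Its other two statements follow from (1) by letting $N\to\infty$ and by Markov's inequality. For ABCDP to reproduce the whole ABC sample, $c$ must be at least $c'$.

## 3 Problem formulation

We keep the setting of [1]. The pairs $(\theta_t,Y_t)_{t=1}^T$ are public, and the data owner receives all of them before answering. The owner releases a probability vector $\hat w$ on $\{1,\dots,T\}$. Anyone can then draw arbitrarily many posterior samples from $\hat w$ at no further privacy cost.

**Assumption H.** There is a map $\mu$ from datasets to a Hilbert space such that $\rho(Y,Y')=\|\mu(Y)-\mu(Y')\|$, and $\|\mu(Y^*)-\mu(Y^{*\prime})\|\le\Delta$ for all neighbours $Y^*,Y^{*\prime}$.

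This covers MMD with any bounded kernel, which is the setting of (1). It also covers Euclidean distances between summary statistics of bounded sensitivity.

We measure accuracy by
$$\mathrm{Risk}=\sup_{f:\,K\le1}\mathbb E\,\mathrm{err}(f),\qquad \mathrm{TV}=\tfrac12\|\hat w-w\|_1 .$$
The algorithm does not know $f$. Expectations are over the algorithm's randomness unless stated otherwise.

## 4 Stratified ABCDP

We first rewrite the ABC test as a linear test on a unit vector. The kernel $\exp(-\|y-y'\|^2/(2r^2))$ is positive definite on every Hilbert space. Let $\Psi$ be its feature map, and put
$$\psi^*=\Psi(\mu(Y^*)),\qquad\psi_t=\Psi(\mu(Y_t)),\qquad \xi_t(h)=\langle h,\psi_t\rangle-e^{-1/2}.$$
The *score* of pair $t$ is $x_t=\xi_t(\psi^*)=e^{-\rho_t^2/(2r^2)}-e^{-1/2}$. The Gram matrix $\Gamma=(\langle\psi_t,\psi_{t'}\rangle)_{t,t'}$ has unit diagonal and depends only on the public pseudo data.

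**Lemma 4.1.** *Passing to a neighbouring dataset moves $\psi^*$ by at most $\Delta/r$. We have $\tau_t=1$ if and only if $x_t\ge0$, and in that case $x_t\ge\gamma_t/(3r)$.*

The proof is in Supplementary Sec. A. Fix $\beta\in(0,1)$ and define
$$\Lambda=1+\log_4\min\{T,1+n\},\qquad L_0=\log\frac{16T(\Lambda+1)}{\beta},\qquad s=102\,(2\Lambda+51)\,L_0\,\frac\Delta\epsilon .\tag{2}$$
We call $s=\tilde O(\Delta/\epsilon)$ the *resolution*. It does not depend on the number of accepted samples.

---

**Algorithm 1: Stratified ABCDP**

1. **Choose the working resolution.** Let $u=g/\sqrt{\max\{c',1\}}$, draw $\nu\sim\mathrm{Lap}(2\Delta/\epsilon)$, and set
$$\tilde s=\max\{s,(u+\nu)/2\},\qquad L=L_0\tilde s/s,\qquad a_j=2^j\tilde s/(36r).$$
Let $J$ be the least nonnegative integer with $4^J>\min\{T,r/\tilde s\}$.

2. **Perturb the scores.** For $j=0,\dots,J$, draw independent $Z^j\sim\mathcal N(0,\Gamma)$ and set $X^j=x+a_jZ^j/\sqrt{2L}$. These vectors are never released.

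3. **Form the innermost stratum.**
   - If $4^J>T$, let $S_J=\{t:X^J_t\ge a_J\}$. Message $J$ lists $S_J$.
   - Otherwise start from $h=0$. While some $t$ has $|X^J_t-\xi_t(h)|>2a_J$, take the first such $t$ and add $\mathrm{sign}(X^J_t-\xi_t(h))\,a_J\psi_t$ to $h$. Make at most $1296\cdot4^J$ updates. Let $S_J=\{t:\xi_t(h)\ge3a_J\}$. Message $J$ lists the signed indices of the updates, which determine $S_J$.

4. **Form and subsample the other strata.** For $j=J-1,\dots,0$, let
$$S_j=\{t:X^j_t\ge a_j\}\setminus(S_{j+1}\cup\dots\cup S_J).$$
If $|S_j|\le4^j$, let the list $U_j$ enumerate $S_j$. Otherwise let $U_j$ consist of $4^j$ independent uniform draws from $S_j$, and call $S_j$ *subsampled*. Message $j$ is $(|S_j|,U_j)$.

5. **Randomize the messages.** Write message $j$ as a string over $\{-T,\dots,T\}$, padded with zeros to length $\ell_j$. Here $\ell_j=1+4^j$ for $j<J$, and $\ell_J=1296\cdot4^J$. Independently for each $j$, with probability $(2T+1)e^{-L}$, replace the string by a uniformly random one of the same length.

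6. **Decode the resulting strings.** Start from $W=0$. Add $1$ to $W_t$ for each $t\in S_J$. For $j<J$, add $|S_j|/|U_j|$ to $W_t$ for each occurrence of $t$ in $U_j$. Output $\hat w=W/\sum_tW_t$. If a string is malformed or $W=0$, output uniform weights.

---

Given the distances and $\Gamma$, the algorithm uses $O(T^3)$ arithmetic operations. The vector $h$ is handled through $\Gamma$.

**Theorem 4.2 (Privacy).** *Under Assumption H, Algorithm 1 is $\epsilon$-DP.*

The proof is in Supplementary Sec. B. Gaussian noise alone does not give pure DP. It does so when only a short randomized message leaves the mechanism, and the noise required grows like the square root of the message length. Level $j$ has noise of order $2^j$, so it can afford about $4^j$ symbols.

### 4.1 Effect of the noise on the strata

Let $E$ be the event that no string is replaced in step 5 and that $|X^j_t-x_t|\le a_j$ for all $j$ and $t$.

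**Proposition 4.3.** *We have $\mathbb P(E^c\mid\tilde s)\le\frac\beta4e^{1-\tilde s/s}$. On $E$:*

1. *Every member of a stratum is accepted by ABC.*
2. *For $j<J$, every $t\in S_j$ has $\gamma_t\le2^j\tilde s$.*
3. *Every pair that ABC accepts and that lies in no stratum has $\gamma_t\le\tilde s$.*

The proof is in Supplementary Sec. C. The proposition explains the sample sizes in step 4. Suppose $\tilde s=s$ and the margins are spread evenly over $[0,r]$. Then $S_j$ holds at most a fraction of about $2^js/r$ of the posterior. Representing it by $4^j$ draws causes error about $s/r$, whatever the value of $j$.

### 4.2 Convergence of the posterior expectation

The levels at which subsampling can occur, and the size of the resulting fluctuation, are described by
$$\mathcal J=\{j\ge0:\ 4^j\le r/s,\ M(2^js)>4^j\},\qquad V=\Big(\sum_{j\in\mathcal J}4^{-j}M(2^js)^2\Big)^{1/2}.$$
Every $j\in\mathcal J$ has $4^j\le\min\{T,n\}$, so $|\mathcal J|\le\Lambda$.

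**Theorem 4.4 (Main theorem).** *Suppose Assumption H holds and $c'\ge1$. Put*
$$\gamma_*=\min\{s\sqrt{c'},\sqrt{rs}\},\qquad\beta_*=\beta\exp\Big(-\frac g{2s\sqrt{c'}}\Big).$$
*For every vector-valued $f$, the output of Algorithm 1 satisfies the following.*

1. *The expected error obeys*
$$\mathbb E\,\mathrm{err}(f)\le\frac K{c'}\big(2M(s)+V\big)+2K\beta_*\le\frac{4K}{c'}\sum_{t:\ \tau_t=1,\ \gamma_t\le\gamma_*}\min\Big\{1,\frac s{\gamma_t}\Big\}+2K\beta_* .$$

2. *For $z>0$, with probability at least $1-\beta_*-e^{-z^2/2}$,*
$$\mathrm{err}(f)\le\frac K{c'}\big(2M(s)+(1+z)V\big).$$

3. *Let $j_*=\max(\mathcal J\cup\{0\})$. With probability at least $1-\beta_*$,*
$$\mathrm{TV}\le M(2^{j_*}s)/c'\le M(\gamma_*)/c' .$$

The proof is in Supplementary Sec. D. In (1), every pair within about $c\Delta/\epsilon$ of the threshold contributes a constant to the sum. Here that happens only for accepted pairs within $\tilde O(\Delta/\epsilon)$. If all accepted margins exceed $\gamma_*$, the output equals the ABC output with probability at least $1-\beta_*$.

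The first corollary puts the result in the form of (1).

**Corollary 4.5.** *If $\beta\le1/T$, then on every input with $c'\ge1$,*
$$\mathbb E\,\mathrm{err}(f)\le\frac{18K}{c'}\sum_{t=1}^TG_{b'}(\gamma_t),\qquad b'=s\sqrt{c'}=\tilde O\big(\sqrt{c'}\,\Delta/\epsilon\big).$$

Thus all three statements of [1, Theorem 4.3] hold for Algorithm 1 with $b'$ in place of $b$, up to a factor 9. For $c\ge c'$ and $\beta=1/T$, we have $b'<b$ once $c'$ exceeds a polylogarithm of $T$. The second corollary removes the dependence on $c'$.

**Corollary 4.6 (Margin condition).** *Suppose $M(\gamma)\le c'\gamma/\omega$ for all $\gamma\ge0$. Then*
$$\mathrm{Risk}\le\big(2+\sqrt{2\Lambda}\big)\frac s\omega+2\beta,\qquad\mathbb E\,\mathrm{TV}\le\frac{\sqrt{rs}}\omega+\beta .$$
*If instead the pairs are i.i.d. with $\mathbb P(\gamma_t\le\gamma\mid\tau_t=1)\le\gamma/\omega$, the same bounds hold on average over the pairs, given $c'\ge1$.*

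Both corollaries are proved in Supplementary Sec. E. For $\omega$ of order $r$, $n\ge2$ and $\beta=1/n$, we obtain
$$\mathrm{Risk}=O\Big(\frac{\log^{3/2}(n)\,\log(nT)}n\Big),\qquad\mathbb E\,\mathrm{TV}=\tilde O(n^{-1/2}).\tag{3}$$

### 4.3 Optimality

A *profile* is a list of $c'$ numbers in $[0,r/8]$. Let $\bar M(\gamma)$ count its entries that are at most $\gamma$. An input *obeys* the profile if ABC accepts exactly $c'$ of its $T$ pairs and $M\le\bar M$ pointwise. In other words, its sorted accepted margins are at least those in the sorted list.

For $\sigma>0$, call an integer $d$ *active* if $1\le d\le\max\{1,r/\sigma\}$ and $\bar M(\sigma\sqrt d)\ge d$. Define
$$\Phi(\sigma)=\max_{d\text{ active}}\frac{\bar M(\sigma\sqrt d)}{c'\sqrt d},\qquad\Phi_{\rm TV}(\sigma)=\max_{d\text{ active}}\frac{\bar M(\sigma\sqrt d)}{c'},$$
where an empty maximum is zero. Below, $\kappa>0$ denotes a universal constant.

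**Theorem 4.7.** *Fix any profile.*

1. *Under Assumption H, on every input that obeys the profile, Algorithm 1 has*
$$\mathrm{Risk}\le(2+\sqrt\Lambda)\,\Phi(s)+2\beta,\qquad\mathbb E\,\mathrm{TV}\le\Phi_{\rm TV}(s)+\beta.$$

2. *Let $\rho$ be the MMD of the linear kernel on the unit ball of $\ell_2$, so that $\Delta=2/N$. Let $r\le\frac12$, $\epsilon\le1$ and $T\ge2c'$, and put $s_0=\Delta\log\lfloor T/c'\rfloor/(1000\epsilon)$. Every $\epsilon$-DP algorithm has $\mathrm{Risk}\ge\kappa\,\Phi(s_0)$ on some input that obeys the profile. It also has $\mathbb E\,\mathrm{TV}\ge\kappa\,\Phi_{\rm TV}(s_0)$ on some such input.*

The proof is in Supplementary Sec. F. The upper and lower bounds involve the same functions, evaluated at resolutions that differ by logarithmic factors.

For example, take the evenly spaced profile $ir/(8c')$, $i=1,\dots,c'$. Inputs that obey it satisfy the margin condition with $\omega=r/8$. Suppose $s_0\le r$ and $c'\ge(r/s_0)^{3/2}$. Then $d=1$ and $d=\lfloor r/s_0\rfloor$ are active, and they give
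$$\Phi(s_0)\ge s_0/r,\qquad\Phi_{\rm TV}(s_0)\ge\sqrt{s_0/r}.$$
Since $s_0/r\ge(\log2)/(1000n)$, both rates in (3) are optimal up to logarithms.

### 4.4 Limits of earlier approaches

If an algorithm outputs indicators and weights its accepted samples equally, its TV error is at most the number of flips divided by $c'$. By the example above, the expectation of this ratio is at least of order $n^{-1/2}$ in the worst case under the margin condition. So no bound obtained by counting flips, as (1) is, can give (3).

The Hilbert structure is also needed.

**Proposition 4.8.** *Let $\epsilon\le1$, $n\ge1$ and $N\ge2r/\Delta$. There are a discrepancy $\rho$ of sensitivity $\Delta$ and public pairs with the following property. Every $\epsilon$-DP algorithm has $\mathrm{Risk}\ge\kappa n^{-1/2}$ on some dataset for which all $\rho_t\in\{0,2r\}$.*

Consider any algorithm that looks only at $(\rho_1,\dots,\rho_T)$ and is $\epsilon$-DP for every $\rho$ of sensitivity $\Delta$. This includes the general-purpose pure-DP forms of SVT, top-$k$ selection and the exponential mechanism. For $r\le\frac12$, every vector in $\{0,2r\}^T$ also arises from the linear kernel on $[-1,1]$. Such an algorithm therefore has risk at least $\kappa n^{-1/2}$ on an MMD input that satisfies the margin condition with $\omega=r$.

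For ABCDP itself the gap is larger, even in one dimension.

**Proposition 4.9.** *Use the linear kernel on $[-1,1]$, with $r\le\frac12$ and $Y^*=(0,\dots,0)$. Let the $\theta_t$ be i.i.d. uniform on $[0,2r]$, and let $Y_t=(\theta_t,\dots,\theta_t)$. Suppose $n$ exceeds a universal constant and $T\ge8n^{2/3}$. For every $c$ and both resampling options, the risk of ABCDP, averaged over the pairs given $c'\ge1$, is at least $\kappa n^{-1/3}$.*

This model satisfies the i.i.d. condition of Corollary 4.6 with $\omega=r$. Both propositions are proved in Supplementary Sec. G.

## 5 Related Work

The closest work is [1], from which we take the problem and the error criterion. Gong [3] and Awan, Chen and Molinari [4] study the posterior given an already privatized statistic, which is a different target.

Among refinements of SVT, Zhu and Wang [5] obtain noise of order $\sqrt c$ under approximate DP. Ding, Wang, Zhang and Kifer [6] spend less budget on queries that clear the threshold by a wide gap, an idea that our strata share. Under pure DP, general-purpose methods of this kind are subject to Proposition 4.8.

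Another route is to privatize the mean embedding once [7, 8]. The correlated noise in step 2 is the Gaussian process mechanism of Hall, Rinaldo and Wasserman [9]. Under $(\epsilon,\delta)$-DP one may release all the noisy scores, and the rate $\tilde O(1/n)$ follows directly. Under pure DP, adding noise to a finite-dimensional embedding gives that rate with a dimension-dependent factor [10]. Random features and projections avoid this factor but give square-root rates [11, 12], as do recent results on general query release [13, 14]. To our knowledge, (3) is the first dimension-free pure-DP guarantee for ABC that goes below the square-root rate.

Several of our tools are borrowed.

- Obtaining pure DP by mixing with a uniform output is developed by Lin, Wang, Ma and Wang [15]. Lemma B.1 is the Gaussian case of Rényi probability preservation [16].
- A Gaussian kernel on mean embeddings is used in K2-ABC [17].
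- Step 1 is in the spirit of propose-test-release [18].
- Step 3 is a perceptron-type iterative construction [19].
- The allocation in step 4 follows the logic of stratified and multilevel Monte Carlo [20].
- Lemma F.1 is a packing argument [10].

Our contribution is the coupling of noise level, message length and margin across scales, together with the resulting upper and lower bounds.

## 6 Summary and Discussion

Stratifying by margin gives pure-DP rejection ABC with error $\tilde O(1/(\epsilon N))$ for posterior expectations under a margin condition. The same algorithm is near-optimal in total variation, and it adapts to the margin profile without knowing it.

The result is theoretical and has limits. The constants in (2) are large and have not been optimized. The algorithm needs the full Gram matrix, whereas ABCDP makes a single pass. ABCDP also has the smaller noise scale when very few samples are wanted. Our lower bounds use the linear kernel, so they establish optimality over the class of bounded kernels and not for each kernel separately. The exact logarithmic factors remain open.

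## References

[1] M. Park, M. Vinaroz, W. Jitkrittum. ABCDP: Approximate Bayesian computation with differential privacy. arXiv:1910.05103; *Entropy* 23(8):961, 2021. Theorem numbers refer to the arXiv version.

[2] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[3] R. Gong. Exact inference with approximate computation for differentially private data via perturbations. *Journal of Privacy and Confidentiality*, 2022.

[4] J. Awan, X. Chen, R. Molinari. Large-sample Bayesian approximations for privatized data. arXiv:2604.24817.

[5] Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS 2020.

[6] Z. Ding, Y. Wang, D. Zhang, D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. *PVLDB*, 2019.

[7] M. Balog, I. Tolstikhin, B. Schölkopf. Differentially private database release via kernel mean embeddings. ICML 2018.

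[8] R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196.

[9] R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[11] T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. arXiv:2307.01877.

[12] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. arXiv:2208.07410.

[13] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[14] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

[15] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

[16] I. Mironov. Rényi differential privacy. CSF 2017.

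[17] M. Park, W. Jitkrittum, D. Sejdinovic. K2-ABC: Approximate Bayesian computation with kernel embeddings. AISTATS 2016.

[18] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[19] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[20] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

---

# Supplementary

## A. Proof of Lemma 4.1

For any $y,y'$,
$$\|\Psi(y)-\Psi(y')\|^2=2-2e^{-\|y-y'\|^2/(2r^2)}\le\|y-y'\|^2/r^2 .$$
This gives the first claim. The function $p\mapsto e^{-p^2/2}$ is strictly decreasing on $[0,\infty)$, so $x_t\ge0$ exactly when $\rho_t\le r$. It is concave on $[0,1]$ and so lies above its chord there. Hence for $\rho_t\le r$,
$$x_t\ge(1-e^{-1/2})(1-\rho_t/r)\ge\gamma_t/(3r).\qquad\square$$

## B. Proof of Theorem 4.2

**Lemma B.1.** *Let $\zeta$ be a standard Gaussian vector in a finite-dimensional Euclidean space, and let $B,\eta,\sigma>0$. If $F$ is measurable with values in $[e^{-B},1]$ and $\|y-y'\|\le\eta\sigma$, then*
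$$\mathbb EF(y'+\sigma\zeta)\le e^{\eta\sqrt{2B}}\,\mathbb EF(y+\sigma\zeta).$$

*Proof.* Call the two expectations $p'$ and $p$, and let $q>1$. The likelihood ratio of $\mathcal N(y',\sigma^2I)$ to $\mathcal N(y,\sigma^2I)$ has $q$-th moment at most $e^{q(q-1)\eta^2/2}$ under the latter law. Hölder's inequality, together with $F^{q/(q-1)}\le F$ and $p\ge e^{-B}$, gives
$$p'\le p^{1-1/q}e^{(q-1)\eta^2/2}\le p\,\exp\big(B/q+(q-1)\eta^2/2\big).$$
For $q=1+\sqrt{2B}/\eta$, each term in the exponent is at most $\eta\sqrt{B/2}$. $\square$

**Step 1 is $\epsilon/2$-DP.** It suffices to show that $u$ has sensitivity $\Delta$. Each $\rho_t$, and hence $g$, changes by at most $\Delta$ between neighbours. If the neighbours have the same accepted set, then $c'$ is unchanged and the claim follows. Otherwise some $\rho_t$ crosses the threshold. Then $g\le\Delta$ for both datasets, so both values of $u$ lie in $[0,\Delta]$.

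**The remaining steps are $\epsilon/2$-DP for each fixed $\tilde s\ge s$.** If $J\ge1$, then $4^{J-1}\le\min\{T,r/\tilde s\}\le\min\{T,n\}$. Thus $J\le\Lambda$ in all cases.

Fix output strings $o=(o_0,\dots,o_J)$. Given $X^0,\dots,X^J$, the strings are independent, and the law of string $j$ depends only on $X^j,\dots,X^J$. Therefore
$$\mathbb P(o)=\mathbb E\prod_{j=0}^JQ_j(X^j,\dots,X^J)$$
for functions $Q_j$ that do not otherwise depend on $Y^*$. By step 5 and the inequality $e^L\ge2T+1$,
$$1\ge Q_j\ge e^{-L}(2T+1)^{1-\ell_j}\ge e^{-\ell_jL}.$$

Let $x'$ be the score vector of a neighbouring dataset. Change the means of $X^0,\dots,X^J$ from $x$ to $x'$, one level at a time. When changing level $j$, condition on all $X^i$ with $i\ne j$. The factors $Q_i$ with $i>j$ are then constant. The product of the others is a function of $X^j$ with values in $[e^{-B_j},1]$, where $B_j=L\sum_{i\le j}\ell_i$.

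Let $\Pi$ be the orthogonal projection onto the span of the $\psi_t$, and let $\zeta$ be standard Gaussian on that span. Then $X^j$ has the law of
$$\big(\xi_t(\Pi\psi^*+a_j\zeta/\sqrt{2L})\big)_{t=1}^T.$$
By Lemmas 4.1 and B.1, changing level $j$ multiplies $\mathbb P(o)$ by at most $e^{\eta_j\sqrt{2B_j}}$, where
$$\eta_j=\frac{\Delta\sqrt{2L}}{ra_j}=\frac{36\Delta\sqrt{2L}}{2^j\tilde s}.$$

For $j<J$, induction gives $\sum_{i\le j}(1+4^i)\le2\cdot4^j$, so $\sqrt{2B_j}\le2\cdot2^j\sqrt L$. Also $B_J\le1297\cdot4^JL$, so $\sqrt{2B_J}\le51\cdot2^J\sqrt L$. Since $L/\tilde s=L_0/s$,
$$\sum_{j=0}^J\eta_j\sqrt{2B_j}\le\frac{36\sqrt2\,(2\Lambda+51)L_0\Delta}s\le\frac\epsilon2 .$$
Step 6 is post-processing, and composition completes the proof. $\square$

## C. Proof of Proposition 4.3

Each $Z^j_t$ is standard normal, so $\mathbb P(|Z^j_t|>\sqrt{2L})\le e^{-L}$. A union bound over the noise coordinates and the replacements, with $L_0\ge1$, gives
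$$\mathbb P(E^c\mid\tilde s)\le(J+1)(3T+1)e^{-L}\le\tfrac\beta4e^{-L_0(\tilde s/s-1)}\le\tfrac\beta4e^{1-\tilde s/s}.$$

Assume $E$. We claim that for every $j\le J$,
$$t\in S_j\ \Rightarrow\ x_t\ge0,\qquad\quad x_t\ge6a_j\ \Rightarrow\ t\in S_j\cup\dots\cup S_J.\tag{4}$$
For strata defined by the test $X^j_t\ge a_j$, both implications follow from $|X^j_t-x_t|\le a_j$.

It remains to treat the second branch of step 3, in which $4^J>r/\tilde s$. At an update with index $t$ and sign $\chi$,
$$\chi\langle\psi^*-h,\psi_t\rangle=\chi\,(x_t-\xi_t(h))>a_J .$$
The update therefore lowers $\|\psi^*-h\|^2$ by more than $2a_J^2-a_J^2=a_J^2$. This quantity starts at 1, so the number of updates is less than
$$a_J^{-2}=1296\,(r/\tilde s)^24^{-J}<1296\cdot4^J .$$
Hence the loop ends because no violating index remains. At that point $|\xi_t(h)-x_t|\le3a_J$ for all $t$, which gives (4).

Statement 1 follows from (4) and Lemma 4.1. If $t\in S_j$ with $j<J$, then $t$ lies in no higher stratum. So $x_t<6a_{j+1}$ by (4), and $\gamma_t\le3rx_t<2^j\tilde s$. Likewise, an accepted pair in no stratum has $x_t<6a_0$, so $\gamma_t<\tilde s/2$. $\square$

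## D. Proof of Theorem 4.4

**The exceptional event.** Let $E'$ be the event that $E$ holds and that either $\tilde s=s$ or $\tilde s<u$.

If $\tilde s>s$ and $\tilde s\ge u$, then $\nu=2\tilde s-u\ge\tilde s\ge(s+u)/2$. This has probability at most
$$e^{-\epsilon(s+u)/(4\Delta)}\le e^{-L_0}e^{-u/(2s)}\le\beta_*/4 .$$
Next, $\tilde s\ge(u+\nu)/2$ and $\mathbb Ee^{-\nu/(2s)}=(1-\Delta^2/(\epsilon s)^2)^{-1}\le1.01$. Proposition 4.3 thus gives
$$\mathbb P(E^c)\le\tfrac\beta4\cdot1.01\,e\cdot e^{-u/(2s)}\le\tfrac34\beta_* .$$
So $\mathbb P(E')\ge1-\beta_*$. Outside $E'$ we use the bound $\mathrm{err}(f)\le2K$.

Condition on $\nu$, the vectors $X^j$ and the replacement decisions, and suppose that $E'$ holds. The strata are now fixed, while the draws in step 4 remain independent and uniform.

**Case $\tilde s<u$.** Here $\tilde s\sqrt{c'}<g$, so $M(\tilde s\sqrt{c'})=0$. By Proposition 4.3, the strata partition the accepted set. A subsampled stratum would have $4^j<|S_j|\le c'$, and hence $|S_j|\le M(2^j\tilde s)=0$, a contradiction. Thus $\hat w=w$.

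**Case $\tilde s=s$.** Let $m_0$ be the number of accepted pairs in no stratum, and let $I$ index the subsampled strata. Proposition 4.3 gives $m_0\le M(s)$ and $|S_j|\le M(2^js)$ for $j<J$. As $4^j\le r/s$ for $j<J$, it follows that $I\subseteq\mathcal J$.

Since $\sum_tW_t=c'-m_0$, we have $\|\hat w-W/c'\|_1=m_0/c'$. This also holds when $W=0$. The vector $W$ agrees with $\tau$ except on the $m_0$ missed pairs and on the subsampled strata. Therefore
$$\mathrm{err}(f)\le\frac{2Km_0+\|\Xi\|_2}{c'},\qquad\Xi=\sum_{j\in I}\Big(\frac{|S_j|}{4^j}\sum_{t\in U_j}f(\theta_t)-\sum_{t\in S_j}f(\theta_t)\Big).\tag{5}$$

**Proof of the first claim.** The vector $\Xi$ is a sum of independent centred terms, one for each draw. Hence
$$\mathbb E\|\Xi\|_2^2\le K^2\sum_{j\in I}4^{-j}|S_j|^2\le K^2V^2 .$$
With (5), this proves the first inequality.

For the second, every $j\in\mathcal J$ has $4^j\le\min\{c',r/s\}$, so $2^js\le\gamma_*$. Also $M(s)\le M(\gamma_*)$, because either $s\le\gamma_*$, or else $s>r$ and $M(\gamma_*)=c'$. Let $\Sigma$ denote the sum over $t$ in statement 1. Then $M(s)\le\Sigma$, and
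$$V\le\sum_{j\in\mathcal J}2^{-j}M(2^js)=\sum_{t:\,\tau_t=1}\ \sum_{j\in\mathcal J:\ 2^js\ge\gamma_t}2^{-j}\le2\Sigma .$$

**Proof of the second claim.** Changing one draw at level $j$ changes $\|\Xi\|_2$ by at most $2K|S_j|/4^j$. The squares of these bounds, summed over all draws, total at most $4K^2V^2$. McDiarmid's bounded differences inequality gives
$$\mathbb P\big(\|\Xi\|_2>(1+z)KV\big)\le e^{-z^2/2}.$$
Now apply (5).

**Proof of the third claim.** The decomposition leading to (5) also gives
$$\mathrm{TV}\le\frac1{c'}\Big(m_0+\sum_{j\in I}|S_j|\Big).$$
The pairs counted on the right are distinct and accepted, and their margins are at most $2^{j_*}s$. The inequality $M(2^{j_*}s)\le M(\gamma_*)$ follows from the proof of the first claim. $\square$

## E. Proofs of Corollaries 4.5 and 4.6

**Corollary 4.5.** We have $G_{b'}(\gamma)\ge\frac12e^{-\gamma/(2b')}$ and $\gamma_*\le b'$. So each term of the sum in Theorem 4.4(1) is at most $2\sqrt e\,G_{b'}(\gamma_t)$. Since $\beta\le1/c'$, we also have $2K\beta_*\le(4K/c')\,G_{b'}(g)$, and $g$ is one of the $\gamma_t$. Finally, $8\sqrt e+4<18$. $\square$

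**Corollary 4.6.** Under the deterministic condition,
$$M(s)\le c's/\omega,\qquad V\le\sqrt\Lambda\,c's/\omega,\qquad M(\gamma_*)\le c'\sqrt{rs}/\omega.$$
Insert these bounds in Theorem 4.4.

In the i.i.d. case, condition on $c'$. Then $M(\gamma)$ is binomial with $c'$ trials and success probability at most $\gamma/\omega$. This gives the first and third bounds in expectation. Write $M_j=M(2^js)$. If $j\in\mathcal J$, then $M_j\ge2$, so $M_j^2\le2M_j(M_j-1)$. Summing over the at most $\Lambda$ indices with $4^j\le\min\{T,n\}$,
$$\mathbb EV^2\le2\sum_j4^{-j}\,\mathbb E[M_j(M_j-1)]\le2\Lambda(c's/\omega)^2 .$$
Jensen's inequality completes the proof. $\square$

## F. Proof of Theorem 4.7

**Upper bound.** Take $\sigma=s$. If $M(s)\ge1$, then $d=1$ is active. If $j\in\mathcal J$, then $d=4^j$ is active. Hence
$$M(s)\le c'\Phi(s),\qquad V\le\sqrt\Lambda\,c'\Phi(s),\qquad M(2^{j_*}s)\le c'\Phi_{\rm TV}(s).$$
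Apply Theorem 4.4.

The lower bound rests on a packing lemma, which holds for any $\rho$. We write $[m]=\{1,\dots,m\}$.

**Lemma F.1.** *Let $m\ge2$ and let the $\theta_t$ be distinct. Let $C_{i,l}$, for $i\in[D]$ and $l\in[m]$, be disjoint groups of $q$ pairs each. Suppose there are datasets $Y^0$ and $Y^v$, $v\in[m]^D$, such that:*

- *On $Y^v$, ABC accepts $c'$ pairs. It accepts all of $C_{i,l}$ if $l=v_i$, and none of $C_{i,l}$ otherwise.*
- *Each $Y^v$ differs from $Y^0$ in at most $k$ records, where $k\epsilon\le1+\frac1{10}D\log m$.*

*Put $\kappa_0=e^{-5}/24$. Then for every $\epsilon$-DP algorithm there is a $v$ such that, on $Y^v$,*
$$\mathrm{Risk}\ge\kappa_0\,q\sqrt D/c',\qquad\mathbb E\,\mathrm{TV}\ge\kappa_0\,qD/c' .$$

*Proof.* Let $\hat v_i$ be the first maximizer of $\hat w(C_{i,l})$ over $l$, and let $H=\#\{i:\hat v_i=v_i\}$. Take $v$ uniform.

If the algorithm is run on $Y^0$, then $H\sim\mathrm{Bin}(D,1/m)$. So $\mathbb EH\le D/2$ and $\mathbb E\,m^H=(2-1/m)^D\le m^{0.6D}$. By Markov's inequality,
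$$\mathbb P(H\ge3D/4)\le\min\{2/3,\ m^{-0.15D}\}.$$

Now run the algorithm on $Y^v$ and apply group privacy. If $D\log m\ge40$, then $\mathbb P(H\ge3D/4)\le e^{1-0.05D\log m}\le1/e$. Otherwise $k\epsilon\le5$, and $\mathbb P(H<3D/4)\ge e^{-5}/3$. In either case there is a fixed $v$ for which more than $D/4$ coordinates of $\hat v$ are wrong with probability at least $e^{-5}/3$.

Put $\delta_{i,l}=\hat w(C_{i,l})-w(C_{i,l})$. A wrong coordinate has $\delta_{i,\hat v_i}-\delta_{i,v_i}\ge q/c'$. So on the event above,
$$\mathrm{TV}\ge\tfrac12\|\delta\|_1\ge\frac{qD}{8c'},\qquad\|\delta\|_2\ge\frac q{c'}\sqrt{D/8}.$$
Let $f$ equal an independent random sign on each group, and zero elsewhere. By Khintchine's inequality, the average of $\mathrm{err}(f)$ over the signs is at least $\|\delta\|_2/\sqrt2$. Some fixed choice of signs therefore gives the risk bound. $\square$

**Lower bound.** Fix any $d$ that is active for $\sigma=s_0$, and put
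$$m=\lfloor T/c'\rfloor,\quad D=\lceil d/128\rceil,\quad\gamma=\min\{s_0\sqrt d,\ r/8\},\quad A=4\gamma\sqrt D,\quad q=\lfloor\bar M(\gamma)/D\rfloor .$$
The profile lies in $[0,r/8]$, so $\bar M(\gamma)=\bar M(s_0\sqrt d)\ge d\ge D$. Hence $q\ge\bar M(\gamma)/(2D)$.

We need two bounds on $A$. First, $d\le128D$ gives $A\le46s_0D$. Second, $A\le r/2$. This is clear if $D=1$. If $D\ge2$, then $D\le d/64$ and $d\le r/s_0$, so $A\le s_0d/2\le r/2$.

*Observations.* Take orthonormal vectors $e_0$ and $e_{i,l}$, for $i\in[D]$ and $l\in[m]$. Let $\mu_v=4\gamma\sum_ie_{i,v_i}$, which has norm $A$. Let $Y^0$ consist of $N$ zeros. Form $Y^v$ by replacing $k=\lceil AN\rceil\le N$ of them with $(N/k)\mu_v$. These records lie in the unit ball, and $\mu(Y^v)=\mu_v$. Moreover,
$$k\epsilon\le1+2A\epsilon/\Delta\le1+92s_0D\epsilon/\Delta\le1+\tfrac1{10}D\log m .$$

*Pseudo data.* Let $\lambda=2\gamma+\sqrt{4\gamma^2+r^2-A^2}$, so that $A^2+\lambda^2-4\lambda\gamma=r^2$. Since $4\gamma\le A\le r/2$, we have $r/2\le\lambda\le5r/4<1$. Each pseudo dataset consists of $N$ copies of a single point:

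- the $q$ pairs in $C_{i,l}$ use $\lambda e_{i,l}$;
- another $c'-qD$ pairs use $0$;
- all remaining pairs use $e_0$.

This is possible because $qD\le c'$ and $qDm+c'-qD\le c'm\le T$. Give the pairs distinct parameters.

*Margins.* On $Y^v$, a pair in $C_{i,l}$ has squared distance $r^2-4\lambda\gamma$ if $l=v_i$, and $r^2+4\lambda\gamma$ otherwise. In the first case it is accepted with margin at least $4\lambda\gamma/(2r)\ge\gamma$. In the second it is rejected. The pairs at $0$ are accepted with margin $r-A\ge r/2$, and those at $e_0$ are rejected.

So exactly $c'$ pairs are accepted. The function $M$ vanishes below $\gamma$ and is at most $qD\le\bar M(\gamma)$ on $[\gamma,r/2)$. From $r/2$ on, $\bar M=c'$. Thus each of these inputs obeys the profile.

Lemma F.1 and $D\le d$ now give
$$\mathrm{Risk}\ge\frac{\kappa_0\bar M(s_0\sqrt d)}{2c'\sqrt d},\qquad\mathbb E\,\mathrm{TV}\ge\frac{\kappa_0\bar M(s_0\sqrt d)}{2c'} .$$
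Maximizing each bound over the active $d$ finishes the proof. $\square$

## G. Proofs of Propositions 4.8 and 4.9

**Proposition 4.8.** Let $D=\lceil30n\rceil$, and let records lie in $\{0,1,2\}^D$. Take $2D$ pairs with distinct parameters, indexed by $(i,l)\in[D]\times[2]$, and define
$$\rho(Y^*,Y_{i,l})=\max\big\{0,\ 2r-\Delta\cdot\#\{y\in Y^*:y_i=l\}\big\}.$$
This has sensitivity $\Delta$. Let $Y^0$ consist of zero records. Form $Y^v$ by replacing $k=\lceil2r/\Delta\rceil\le N$ of them with $v\in[2]^D$. On $Y^v$, pair $(i,l)$ has distance $0$ if $l=v_i$, and $2r$ otherwise.

We have $k\epsilon\le1+2n\le1+\frac1{10}D\log2$. Lemma F.1, with $m=2$, $q=1$ and $c'=D$, gives $\mathrm{Risk}\ge\kappa_0/\sqrt{31n}$. $\square$

**Proposition 4.9.** Here $\rho_t=\theta_t$. If ABCDP accepts nothing, we take its output to be an arbitrary point mass.

*Case $c\le n^{2/3}$.* With probability at least $\frac12$ we have $c'\ge T/2\ge4c$. The output has at most $c$ atoms, so in that event
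$$\|\hat w-w\|_2\ge c^{-1/2}-c'^{-1/2}\ge\tfrac12n^{-1/3}.$$
The $\theta_t$ are almost surely distinct. Assigning them random signs, as in Lemma F.1, gives $\mathrm{Risk}\ge n^{-1/3}/(2\sqrt2)$ in that event.

*Case $c>n^{2/3}$.* Both options have $b\ge c\Delta/\epsilon\ge b_0$, where $b_0=rn^{-1/3}\le r$. Take $f(\theta)=\mathbf 1[\theta>r]$, whose ABC expectation is zero.

Draw the threshold noises $m_1,m_2,\dots$ in advance, with $m_i$ in force until the $i$-th acceptance. Without resampling they are all equal. Let $\Omega$ be the event that, for every $k$, at least a quarter of $m_1,\dots,m_k$ are nonnegative.

Without resampling, $\mathbb P(\Omega)=\frac12$. With resampling, the running averages of $\mathbf 1[m_i<0]$ form a reverse martingale of mean $\frac12$. Doob's maximal inequality then gives $\mathbb P(\Omega^c)\le\frac23$. On $\Omega$ we have $m_1\ge0$, so ABCDP accepts the first pair with conditional probability at least $\frac14$.

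Now condition on all the $m_i$ and on the sequence of decisions. The $i$-th accepted parameter has the law of $\theta$ given $\theta+\nu'\le r+m_i$, where $\nu'\sim\mathrm{Lap}(2b)$. If $m_i\ge0$, it exceeds $r$ with probability at least
$$\mathbb P(r<\theta\le r+b_0)\;\mathbb P(\nu'\le-b_0)\ge\frac{b_0}{2r}\cdot\frac{e^{-1/2}}2\ge0.15\,n^{-1/3}.$$
On $\Omega$, this applies to at least a quarter of the accepted parameters. Hence
$$\mathbb E\sum_t\hat w_tf(\theta_t)\ge\tfrac13\cdot\tfrac14\cdot\tfrac14\cdot0.15\,n^{-1/3}.$$
Discarding the event $c'=0$ loses at most $2^{-T}\le2^{-8n^{2/3}}$, which is less than half of this bound for large $n$. $\square$
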